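# A Linesearch Threshold Between Linear and Sublinear Convergence for Tangential Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kesornprom, Pholasa and Cholamjiak proved weak convergence of a projection and contraction method for the split feasibility problem $x\in C$, $Ax\in Q$, for every initial stepsize $\sigma>0$ and every linesearch tolerance $\mu\in(0,\frac12)$. We determine how far this can be improved when the constraints have $C^2$ boundaries and touch quadratically, so that no linear error bound holds. Let $\lambda=\|A^*\nu\|^2>0$, where $\nu$ is the unit normal of $Q$ at the contact. If $\sigma\lambda>\mu$, the error has exact order $k^{-1/2}$ on a truncated open cone of starting points. If $\sigma\lambda<\mu$, the method converges linearly on another such cone, with a factor that is at least $(1+\sigma\lambda)^{-1/2}$ and equals this value in the plane. If in addition $AA^*=\lambda I$ or a curvature condition holds, it converges linearly from every starting point. The earlier method of Dong et al., with relaxation in $(1,2)$, is sublinear on an open set for every $\sigma$.

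*2020 Mathematics Subject Classification.* 47J25; 65K10; 90C25

*Keywords.* split feasibility problem, projection and contraction method, linesearch, lower bound, linear convergence

## 1. Introduction

Consider a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces and nonempty closed convex sets $C\subset H_1$, $Q\subset H_2$. The split feasibility problem (SFP) of Censor and Elfving [5] asks for a point of

$$S=\{x\in C: Ax\in Q\}.\tag{1}$$

We assume $S\neq\emptyset$ and write $F=A^*(I-P_Q)A$.

In 2002, Byrne [4] proposed the CQ algorithm $x_{k+1}=P_C(x_k-\alpha F(x_k))$ with $0<\alpha<2/\|A\|^2$. Later methods avoid the norm of $A$ through a linesearch. Fix $\sigma>0$ and $\rho,\mu\in(0,1)$. Given $x_k$, let $\alpha_k$ be the largest of $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which

$$y_k=P_C(x_k-\alpha_kF(x_k))\quad\text{satisfies}\quad \alpha_k\|F(x_k)-F(y_k)\|\le\mu\|x_k-y_k\|,\tag{2}$$

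and put

$$d_k=x_k-y_k-\alpha_k(F(x_k)-F(y_k)).\tag{3}$$

If $d_k=0$, then $x_k=y_k\in S$ and we keep the sequence constant. In 2018, Dong et al. [8] used $d_k$ as follows.

**Algorithm 1.** *Take $\gamma\in(0,2)$ and $x_1\in H_1$. Compute (2), (3) and*

$$x_{k+1}=x_k-\gamma\,\frac{\langle x_k-y_k,d_k\rangle+\alpha_k\operatorname{dist}(Ay_k,Q)^2}{\|d_k\|^2}\,d_k.\tag{4}$$

In 2021, Kesornprom, Pholasa and Cholamjiak [10, Algorithm 5] started the correction from $y_k$. Their relaxation parameter cancels from the update, which leaves the following method.

**Algorithm 2.** *Take $\mu\in(0,\frac12)$ and $x_1\in H_1$. Compute (2), (3) and*

$$x_{k+1}=y_k-\frac{\alpha_k\operatorname{dist}(Ay_k,Q)^2}{\|d_k\|^2}\,d_k.\tag{5}$$

They proved weak convergence and reported better numerical performance than Algorithm 1, but gave no rate.

Linear rates for CQ algorithms are known under a linear error bound [12]. That bound fails when the constraints are tangent, and the usual analysis through Hölder error bounds then gives polynomial rates; see Borwein, Li and Yao [3]. Two lines of work do better, and are the closest to ours.

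Arefidamghani et al. [2] proved linear convergence of the circumcentered-reflection method for a class of epigraphs tangent to a hyperplane, on which alternating projections are sublinear. In that result one set is affine.

Davis, Drusvyatskiy and Jiang [7] interlaced many short gradient steps with one Polyak step [11], and obtained local complexity $O(\log^2(1/\varepsilon))$ for smooth functions of fourth-order growth. Davis and Drusvyatskiy [6] gave a short proof of a nearly linear rate in the convex case, and their experiments include strict alternation of the two steps. Algorithm 2 is a constrained method of this alternating kind.

In this paper we study the unmodified Algorithm 2 at a smooth quadratic tangency $z$, defined by condition (T) in Section 2. Let $\nu$ be the outer unit normal of $Q$ at $Az$, and let $\lambda=\|A^*\nu\|^2$. Every sequence satisfies $\|x_k-z\|=O(k^{-1/2})$, and we prove the following.

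- If $\sigma\lambda>\mu$, this order is exact on a truncated open cone of starting points (Theorem 1).
- For Algorithm 1 with $\gamma\in(1,2)$, the same lower bound holds on an open set, whatever $\sigma$ is (Theorem 2).
- If $\sigma\lambda<\mu$, Algorithm 2 converges linearly on a truncated open cone. There its factor is at least $(1+\sigma\lambda)^{-1/2}$, and this bound is attained (Theorem 3).
- If $\sigma\lambda<\mu$ and one of the conditions (E1), (E2) of Section 2 holds, it converges linearly from every starting point (Theorem 4).

Thus, under (E1) or (E2), raising $\sigma$ past $\mu/\lambda$ changes the number of iterations needed for accuracy $\varepsilon$ from $O(\log(1/\varepsilon))$ to order $\varepsilon^{-2}$ on an open set. Unlike the tangency result of [2], ours allows two curved sets and an operator. Unlike [6, 7], it gives a linear rate with one short step per correction, although for a different and more structured class of problems.

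## 2. Preliminaries and lemmas

For a nonempty closed convex proper subset $D$ of a Hilbert space $H$, let
$$\operatorname{sd}_D(x)=\operatorname{dist}(x,D)-\operatorname{dist}(x,H\setminus D).$$
This signed distance is convex [9], and its modulus is the distance to $\partial D$.

**Condition (T).** We have $\dim H_1\ge2$, and there is $z\in\partial C$ with $Az\in\partial Q$ such that:

1. $\operatorname{sd}_C$ and $\operatorname{sd}_Q$ are of class $C^2$ near $z$ and $Az$, respectively;
2. $\lambda=\|A^*\nu\|^2>0$, where $\nu=\nabla\operatorname{sd}_Q(Az)$;
3. for some $c_0>0$, $\operatorname{dist}(Ay,Q)\ge c_0\|y-z\|^2$ for all $y\in C$ near $z$.

Condition (T) is assumed throughout Sections 2–4. Two externally tangent balls with $A=I$ are the simplest example. Where stated, we also use one of the following.

- **(E1)** $AA^*=\lambda I$.
- **(E2)** $\langle\nabla^2\operatorname{sd}_Q(Az)AA^*\nu,\,AA^*\nu\rangle>0$.

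A sequence converges *linearly* to $z$ if $\limsup_k\|x_k-z\|^{1/k}<1$. This includes finite termination.

Replacing $(A,Q,\sigma)$ by $(A/\sqrt\lambda,\,Q/\sqrt\lambda,\,\lambda\sigma)$ does not change the iterates. After a translation, we therefore work with

$$z=0,\qquad\lambda=1,$$

and $c_0$ refers to this normalization. Put

$$\psi=\operatorname{sd}_C,\qquad\varphi=\operatorname{sd}_Q\circ A,\qquad g=\varphi+\psi,\qquad e_0=\nabla\psi(0),$$

and let $\Pi$ be the orthogonal projection onto $e_0^\perp$. With $t_+=\max\{t,0\}$, we have near $0$

$$\operatorname{dist}(Ax,Q)=\varphi_+(x),\qquad F(x)=\varphi_+(x)\nabla\varphi(x),\qquad P_Cx=x-\psi_+(x)\nabla\psi(x).\tag{6}$$

Outside the interior of $C$, $\nabla\psi(x)=\nabla\psi(P_Cx)$ is a unit vector. Since $0$ minimizes $\varphi$ on $C$ and $\lambda=1$, the multiplier rule gives $\nabla\varphi(0)=-e_0$. Hence $g\ge0$, $g(x)=O(\|x\|^2)$ and $\nabla g(x)=O(\|x\|)$.

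Constants in $O(\cdot)$ may depend on the problem and on the parameters fixed in a statement, but not on the point considered. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. For $0<\delta<\frac12$ and $R>0$, define the nonempty truncated open cones

$$U^\pm(\delta,R)=\{x:\|x\|<R,\ \ \delta\|x\|<\pm\langle e_0,x\rangle<2\delta\|x\|\}.$$

**Lemma 1.** [10] *For both algorithms, $\alpha_k\ge\underline\alpha:=\min\{\sigma,\mu\rho/\|A\|^2\}$ and $\|x_{k+1}\|\le\|x_k\|$. For Algorithm 2,*

$$\|y_k\|^2\le\|x_k\|^2-(1-2\mu)\|x_k-y_k\|^2-\alpha_k\operatorname{dist}(Ay_k,Q)^2,\tag{7}$$

$$\|x_{k+1}\|^2\le\|y_k\|^2-\|x_{k+1}-y_k\|^2.\tag{8}$$

*Proof.* The stepsize bound holds because $F$ is $\|A\|^2$-Lipschitz. Inequality (7) is [10, (57)] combined with (2). By [10, (52)–(53)], for any stepsize,
$$\langle y_k,d_k\rangle\ge\alpha_k\operatorname{dist}(Ay_k,Q)^2.$$
Also $\langle x_k-y_k,d_k\rangle\ge0$ by (2). Expanding $\|x_{k+1}\|^2$ in (4) and (5) gives the remaining claims. □

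The next lemma is the standard consequence of a Hölder error bound; compare [3].

**Lemma 2.** *We have $S=\{0\}$, and every sequence of Algorithm 2 satisfies $\|x_k\|=O(k^{-1/2})$.*

*Proof.* By convexity, the growth inequality in (T) extends to each bounded subset of $C$ with a smaller constant. So $S=\{0\}$. By (7) and (8), $a_k=\|x_k\|^2$ satisfies $a_{k+1}+c_1a_{k+1}^2\le a_k$ for some $c_1>0$. Hence $1/a_{k+1}-1/a_k\ge c_1/(1+c_1a_1)$ as long as $a_{k+1}>0$. □

For small $y\in\partial C\setminus\{0\}$ we use the notation

$$r=\|y\|,\quad\epsilon=\varphi(y)=g(y),\quad e=\nabla\psi(y),\quad m=\nabla\varphi(y)=\tau-ce\ \text{ with }\ \tau\perp e.\tag{9}$$

**Lemma 3.**

1. *There is $\delta_0>0$ such that $g(x)\asymp\|x\|^2$ for small $x$ with $|\psi(x)|\le\delta_0\|x\|$. The operator $B=\Pi\nabla^2g(0)|_{e_0^\perp}$ is coercive.*
2. *In (9), $c=1+O(r)$, $\epsilon\asymp r^2$ and $\epsilon/r\le\|\tau\|=O(r)$.*

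*Proof.* For the first part, take $y\in\partial C$ with $\|x-y\|\le2\delta_0\|x\|$. Then
$$g(x)\ge g(y)-O(\delta_0\|x\|^2)\ge\big(c_0(1-2\delta_0)^2-O(\delta_0)\big)\|x\|^2,$$
which suffices for small $\delta_0$. This applies to small $x\perp e_0$, since then $\psi(x)=O(\|x\|^2)$. So $B$ is coercive.

For the second part, use (T) and $m+e=\nabla g(y)=O(r)$. The convex function $\varphi+c\psi$ vanishes at $0$ and has value $\epsilon$ and gradient $\tau$ at $y$. Therefore $\epsilon\le\langle\tau,y\rangle\le r\|\tau\|$. □

## 3. The lower bounds

When $g(x)>0$, define
$$v(x)=\frac{\psi(x)}{g(x)}=1-\frac{\varphi(x)}{g(x)}.$$
Any statement about $v(x)$ includes the assertion that $g(x)>0$. This number is the height of $x$ above $C$ in units of the gap between the constraints. We show that it follows a scalar recursion, and that convergence is slow if it stays bounded away from $0$ and $\infty$. Reducing a zigzag to a normalized dynamical system is an idea that goes back to Akaike [1].

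**Lemma 4.** *Fix a compact set $J\subset\mathbb R\setminus\{0\}$. Let $x$ be small with $v=v(x)\in J$, and put $r=\|x\|$, $u=\max\{1,v\}$. The stepsize $\alpha$ selected at $x$ satisfies*

$$\min\{\sigma,\rho\mu u\}-O(r)\le\alpha\le\mu u+O(r).\tag{10}$$

*Define*

$$T_\alpha(v)=-\frac{\alpha}{(u-\alpha)\min\{1,v\}}\quad(v>0),\qquad T_\alpha(v)=\max\Big\{1,\frac{\alpha}{(1-\alpha)|v|}\Big\}\quad(v<0).\tag{11}$$

*With $\gamma$ read as $1$ for Algorithm 2, the next iterate $x^+$ of either algorithm satisfies*

$$v(x^+)=(1-\gamma)v+\gamma T_\alpha(v)+O(r),\qquad \frac{g(x^+)}{g(x)}=1+O(r),\qquad\Pi(x^+-x)=O(r^3).\tag{12}$$

*Proof.* Let $h=g(x)=O(r^2)$. For bounded real $t$, write $w\sim t$ if $w=x+h[(t-v)e_0+O(r)]$. In that case $\psi(w)=h(t+O(r))$ and $g(w)=h(1+O(r))$. So (6) gives
$$\varphi(w)=h(1-t+O(r)),\qquad F(w)=-h[(1-t)_+e_0+O(r)],\qquad P_Cw\sim\min\{0,t\}.$$

The trial point for a stepsize $a\in[\underline\alpha,\sigma]$ is therefore $y\sim t=\min\{0,v+a(1-v)_+\}$. Here $|v-t|\ge\min\{|v|,\underline\alpha\}$, and hence
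$$\frac{\|F(x)-F(y)\|}{\|x-y\|}=\frac{|(1-v)_+-(1-t)|}{|v-t|}+O(r)=\frac1u+O(r).$$
The stepsize $\alpha$ was accepted, and either $\alpha=\sigma$ or $\alpha/\rho$ was rejected. This proves (10).

Now take $a=\alpha$. The direction (3) is $h(De_0+O(r))$, where
$$D=(u-\alpha)\min\{1,v\}\quad(v>0),\qquad D=(1-\alpha)(v-t)\quad(v<0).$$
By (10), $D$ is bounded away from zero. Put $T=t-\alpha(1-t)^2/D$. Then (5) gives $x^+\sim T$, and (4) gives $x^+\sim(1-\gamma)v+\gamma T$.

It remains to check that $T=T_\alpha(v)$. If $v>0$, or if $v<0$ and $(1-\alpha)|v|\le\alpha$, then $t=0$ and this is immediate. Otherwise $t=v+\alpha(1-v)$, so $D=-\alpha(1-t)$ and $T=1=T_\alpha(v)$. □

**Lemma 5.** *Fix $J$ as in Lemma 4. If $x_1$ is small enough and $v(x_k)\in J$ for all $k$, then $\liminf_k\sqrt k\,\|x_k\|>0$.*

*Proof.* We have $\psi(x_k)=O(\|x_k\|^2)$, hence $\langle e_0,x_k\rangle=O(\|x_k\|^2)$. So $t_k=\|\Pi x_k\|\asymp\|x_k\|$. By (12), $t_{k+1}\ge t_k-O(t_k^3)$, and thus $t_{k+1}^{-2}\le t_k^{-2}+O(1)$. □

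**Theorem 1.** *Assume (T) and $\sigma\lambda>\mu$. There are $\delta,R>0$ such that, for every $x_1\in U^-(\delta,R)$, Algorithm 2 satisfies*
$$0<\liminf_{k\to\infty}\sqrt k\,\|x_k-z\|\le\limsup_{k\to\infty}\sqrt k\,\|x_k-z\|<\infty.$$

*Proof.* The upper bound is Lemma 2. For the lower bound we construct an invariant range of heights.

Let $\alpha_*$ be the largest trial stepsize not exceeding $\mu$. Since $\sigma>\mu$, we have $\alpha_*\le\rho\sigma$ and $\alpha_*/\rho>\mu$. Put
$$\beta_*=\frac{\alpha_*}{1-\alpha_*},\qquad V=\frac{\sigma}{\rho\mu}>1,\qquad\ell_0=\frac{\rho\mu}{1-\rho\mu}<1.$$
Because $\mu<\frac12$,
$$1-\mu-\rho(1-\rho\mu)=(1-\rho)\big(1-\mu(1+\rho)\big)>0.$$
Consequently

$$\frac{\beta_*}{\ell_0}\le V\,\frac{\rho(1-\rho\mu)}{1-\mu}<V.\tag{13}$$

Choose $\ell\in(0,\ell_0)$ with $\beta_*/\ell<V$, and let $J=[-2,-\ell]\cup[\frac12,V]$. We apply Lemma 4 to a small $x$ with $v=v(x)\in J$.

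Suppose $v\in[\frac12,V]$. Then $\sigma\ge\rho\mu u$, so $\rho\mu-O(r)\le\alpha/u\le\mu+O(r)$. Hence
$$\ell_0-O(r)\le-T_\alpha(v)\le\frac{2\mu}{1-\mu}+O(r),$$
and $v(x^+)\in[-2,-\ell]$.

Suppose $v\in[-2,-\ell]$. Then $\alpha\le\mu+O(r)$ forces $\alpha\le\alpha_*$. Hence $1\le T_\alpha(v)\le\max\{1,\beta_*/\ell\}<V$, and $v(x^+)\in[\frac12,V]$.

Since $\|x^+\|\le\|x\|$, the condition $v(x_k)\in J$ persists near $0$. By Lemma 5, it suffices to show that $v(x^+)\in J$ for $x\in U^-(\delta,R)$.

Put $r=\|x\|$ and $h=-\langle e_0,x\rangle\in(\delta r,2\delta r)$. The constants below do not depend on $\delta$. By (6), $F(x)=-he_0+O(r^2)$. The trial point for $a\in[\underline\alpha,\sigma]$ satisfies
$$y=x+\min\{a,1\}he_0+O(r^2),\qquad F(x)-F(y)=x-y+O(r^2).$$
Thus $\alpha\le\mu+O(r/\delta)$. If $R/\delta$ is small, then $\alpha<\frac12$, the point $y=x-\alpha F(x)$ lies in $C$, and $0<\varphi(y)\le2h$. The direction (3) is then $\alpha F(y)$, so
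$$x^+=y-\frac{\varphi(y)}{\|\nabla\varphi(y)\|^2}\nabla\varphi(y).$$
It follows that $x^+-x=O(\delta r)$, $\varphi(x^+)=O(\delta^2r^2)$ and $\psi(x^+)=g(x^+)-\varphi(x^+)=O(r^2)$. Lemma 3 gives $g(x^+)\asymp r^2$. Therefore $v(x^+)=1+O(\delta^2)\in J$, provided that $\delta$ and then $R$ are chosen small. □

**Theorem 2.** *Assume (T), and let $\gamma\in(1,2)$, $\sigma>0$ and $\rho,\mu\in(0,1)$. Then Algorithm 1 satisfies $\liminf_k\sqrt k\,\|x_k-z\|>0$ on an open set of starting points whose closure contains $z$.*

*Proof.* Put $M=(1+\mu)/(1-\mu)$ and $\ell=\sqrt{\gamma(\gamma-1)\underline\alpha}$. Choose $V>\ell$ with $(2-\gamma)V>\gamma M\max\{1,1/\ell\}$, and let $J=\{v:\ell\le|v|\le V\}$.

For small $x$ with $v=v(x)\in J$, (10) gives $\alpha/u\le(1+\mu)/2$. So $T_\alpha(v)$ and $v$ have opposite signs, and
$$\underline\alpha/|v|\le|T_\alpha(v)|\le M\max\{1,1/\ell\}.$$
By (12),
$$|v(x^+)|=(\gamma-1)|v|+\gamma|T_\alpha(v)|+O(r).$$
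This is at least $2\ell-O(r)$ by the arithmetic–geometric mean inequality, and less than $V$ for small $r$. Hence $J$ is invariant and Lemma 5 applies.

The small points with $\ell<v(x)<V$ form an open set. For fixed $t\in(\ell,V)$, it contains $y+t\epsilon e$ for all small $y\in\partial C\setminus\{0\}$. □

## 4. Linear convergence below the threshold

This section concerns Algorithm 2 under the assumption

$$\sigma\lambda<\mu,\qquad\text{or}\qquad\sigma\lambda=\mu\ \text{ and (E1) holds}.\tag{14}$$

By (6), $F$ has Lipschitz constant $1+O(r)$ on the ball of radius $r$ about $0$. Under (E1) it is nonexpansive. So the first trial stepsize is accepted at every small point. We write
$$\alpha=\sigma<\tfrac12,\qquad\Gamma=\frac1{1-\alpha},\qquad\beta=\frac{\alpha}{1-\alpha}.$$

**Remark 1.** For this constant stepsize, (11) gives $T_\alpha(T_\alpha(v))-1=\Gamma(v-1)$ for $v\ge1$. The zigzag therefore widens, relative to the gap, until its steps are comparable with the error. In Theorem 1, the linesearch accepts a longer step once the height has grown, and this stops the growth.

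For small $x\notin C$ with $y=P_Cx\ne0$, we use (9) together with $s=\|x-y\|$ and $q=s/\sqrt\epsilon$. Let $K=2/\sqrt{c_0}$. For $\eta>0$ and small $R>0$, define the open set

$$G(\eta,R)=\{x\notin C:\ \|x\|<R,\ \ (1+\eta)\epsilon<s<K\sqrt\epsilon\}.\tag{15}$$

It contains $U^+(\frac18,R')$ for small $R'$. Indeed, on that cone $\|x\|/9<s<\|x\|/3$, $\epsilon=O(\|x\|^2)$ and $K\sqrt\epsilon\ge2r>s$.

**Lemma 6.** *Fix $\eta>0$ and let $R$ be small. Let $x\in G(\eta,R)$, and let $x',x''$ be the next two iterates. Put $\hat s=\Gamma(s-\alpha\epsilon)$ and $\xi=\hat s\|\tau\|/\epsilon$. Then $\xi\asymp q$ and $x''\notin C$. Moreover, $y''=P_Cx''$ and $s''=\|x''-y''\|$ satisfy*

$$s''=\frac{\hat s}{1+\xi^2}(1+O(r)),\qquad y''=y-\frac{\xi^2}{1+\xi^2}\,\frac{\epsilon\,\tau}{\|\tau\|^2}+O(r^2).\tag{16}$$

*Proof.* We have $\hat s\asymp s=O(r)$. Lemma 3 gives $\xi\asymp q$, so $\xi$ is bounded.

*First iteration.* Since $\varphi(x)=\epsilon-s(1+O(r))<0$, we have $F(x)=0$. The projected point is therefore $y$, and the direction is
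$$se+\alpha\epsilon m=(s-\alpha\epsilon)(e+O(r)).$$
Thus $x'=y-\omega(e+O(r))$, where $\omega=\alpha\epsilon^2/(s-\alpha\epsilon)$. From $\epsilon\le s=O(r)$ and $\epsilon\asymp r^2$ we obtain

$$\omega=O(\epsilon),\qquad\epsilon r=O(\omega),\qquad\epsilon^2=O(\omega r).\tag{17}$$

*Second iteration.* If $w=y+O(\omega)$ and $\varphi(w)>0$, then (6) gives

$$F(w)=\epsilon m+\langle e,w-y\rangle e+O(\omega r).\tag{18}$$

In particular $F(x')=\epsilon m-\omega e+O(\omega r)$. So $p'=x'-\alpha F(x')$ satisfies
$$p'=y-\alpha\epsilon\tau+Ne+O(\omega r),\qquad N=\alpha\epsilon c-(1-\alpha)\omega=\alpha\epsilon\Big(\frac{s-\epsilon}{s-\alpha\epsilon}+O(r)\Big).$$
Here $N\asymp\epsilon$, because $s>(1+\eta)\epsilon$. By (17), $\psi(p')=N+O(\omega r)>0$ and $\nabla\psi(p')=e+O(\epsilon)$. Therefore
$$y'=P_Cp'=y-\alpha\epsilon\tau+O(\omega r).$$
This gives $\varphi(y')=\epsilon(1+O(r))$ and, by (18), $F(y')=\epsilon m+O(\omega r)$. The second direction is thus
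$$\alpha\epsilon\tau-(1-\alpha)\omega e+O(\omega r)=\frac{\alpha\epsilon^2}{\hat s}\Big(\xi\frac{\tau}{\|\tau\|}-e+O(r)\Big).$$
Since $y'-y=O(rs)$, formula (5) yields
$$x''=y+\frac{\hat s}{1+\xi^2}\Big(e-\xi\frac\tau{\|\tau\|}\Big)+O(rs).$$
Hence $\psi(x'')=\hat s/(1+\xi^2)+O(rs)>0$ and $\nabla\psi(x'')=e+O(s)$. Now (16) follows from (6). □

**Theorem 3.** *Assume (T) and (14). For each $\eta>0$ there is $R>0$ such that every sequence of Algorithm 2 with a term in $G(\eta,R)$ satisfies*

$$\frac1{\sqrt{1+\sigma\lambda}}\le\liminf_{k\to\infty}\|x_k-z\|^{1/k}\le\limsup_{k\to\infty}\|x_k-z\|^{1/k}<1.\tag{19}$$

*If $B$ is a multiple of the identity, then $\|x_k-z\|^{1/k}\to(1+\sigma\lambda)^{-1/2}$ for these sequences. This is the case when $\dim H_1=2$, and when $A=I$ and both sets are balls.*

*Proof.* **Step 1: the upper bound.** Let $x\in G(\eta,R)$, and mark the quantities belonging to $x''$ by double primes. Since $\nabla g(y)=\tau+(1-c)e$, (16) gives
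$$\langle\nabla g(y),y''-y\rangle=-\frac{\xi^2\epsilon}{1+\xi^2}+O(r^3),\qquad\|y''-y\|=O(\xi^2r+r^2).$$
By convexity and smoothness of $g$,

$$\frac1{1+\xi^2}-O(r)\le\frac{\epsilon''}\epsilon\le1+O(\xi^4+r).\tag{20}$$

Thus $\epsilon''\asymp\epsilon$ and $q''\asymp q$. Moreover, by Lemma 3,
$$q''\le\frac{\xi}{\sqrt{1+\xi^2}}\,\frac{\sqrt\epsilon}{\|\tau\|}(1+O(r))\le\frac r{\sqrt\epsilon}(1+O(r))<K.$$

Next, $\hat s/s\ge\Gamma\big(1-\frac{\alpha}{1+\eta}\big)>1$. By (16) and (20), there is $q_0>0$ such that, for small $R$, the inequality $q\le q_0$ implies $q''\ge q$ and $s''/\epsilon''\ge s/\epsilon$. If $q>q_0$, then $q''\ge q_1$ for a constant $q_1>0$, and $s''/\epsilon''=q''/\sqrt{\epsilon''}>1+\eta$ for small $R$. In both cases
$$x''\in G(\eta,R),\qquad q''\ge\min\{q,q_1\}.$$

Starting at $x$, index every second iterate by $j$. Then $q_j$ and $\xi_j$ stay in a compact subset of $(0,\infty)$, so $s_j$ is comparable with the norm of the corresponding iterate. Linear convergence follows from
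$$\|x''\|^2\le\|y\|^2\le\|x\|^2-s^2.$$

**Step 2: the lower bound.** Along the sequence $\epsilon/s\to0$, so
$$\frac{s''}s=\frac{\Gamma(1+o(1))}{1+\xi^2}.$$
Put $t=\Pi y$ and $\zeta=\xi^2/(1+\xi^2)$. Since $y=t+O(r^2)$, Taylor's formula gives
$$2\epsilon=\langle Bt,t\rangle+o(r^2),\qquad\tau=Bt+o(r).$$
By (16) and the Cauchy–Schwarz inequality for $B$,
$$(2-\zeta)\epsilon+o(r^2)=\langle Bt,t''\rangle\le2\sqrt{\epsilon\epsilon''}+o(r^2).$$
Therefore

$$\frac{q''}q\le\frac{\Gamma(1+o(1))}{1+\xi^2/2}.\tag{21}$$

Let $a_j=\log(1+\xi_j^2/2)$. Since $\inf_jq_j>0$, (21) implies $\limsup_n\frac1n\sum_{j<n}a_j\le\log\Gamma$. The function $a\mapsto\log(2\exp(a)-1)$ is increasing and concave on $[0,\infty)$, and it sends $a_j$ to $\log(1+\xi_j^2)$. Jensen's inequality gives
$$\limsup_{n\to\infty}\frac1n\sum_{j<n}\log(1+\xi_j^2)\le\log(2\Gamma-1).$$
Hence $\liminf_js_j^{1/j}\ge\Gamma/(2\Gamma-1)=1/(1+\alpha)$. As $\|x_k\|$ is nonincreasing, (19) follows.

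**Step 3: equality.** If $B=b_0I$, then $t''=(1-\zeta/2)t+o(r)$, so (21) is an equality. Also $\xi=\Gamma\sqrt{2b_0}\,q\,(1+o(1))$. Thus
$$\log\xi_{j+1}=\log\xi_j+\log\Gamma-\log(1+\xi_j^2/2)+o(1).$$
As a function of $\log\xi$, the unperturbed map has derivative $(2-\xi^2)/(2+\xi^2)$, and so has Lipschitz constant below $1$ on each compact interval. Its fixed point satisfies $\xi^2=2(\Gamma-1)$. Therefore $\xi_j^2\to2(\Gamma-1)$ and $s_{j+1}/s_j\to1/(1+\alpha)$. □

The scalar recursion (11) has the cycle $1\mapsto-\beta\mapsto1$, which Theorem 3 does not cover. The next proof shows that, under (E1) or (E2), curvature pushes the iterates off this cycle.

**Theorem 4.** *Assume (T), (14), and either (E1) or (E2). Then Algorithm 2 converges linearly to $z$ from every $x_1\in H_1$.*

*Proof.* Suppose that some sequence does not converge linearly. Then $y_k\ne0$ for all $k$, while $x_k\to0$ by Lemma 2. For large $k$ put
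$$p_k=x_k-\alpha F(x_k),\qquad N_k=\psi_+(p_k),\qquad\epsilon_k=\varphi(y_k)>0,\qquad\theta_k=\frac{N_k}{\alpha\epsilon_k},$$
and let $e_k=\nabla\psi(y_k)$, $m_k=\nabla\varphi(y_k)$. Then $d_k=\alpha\epsilon_k(m_k+\theta_ke_k)$ and

$$x_{k+1}=y_k-\epsilon_k\frac{m_k+\theta_ke_k}{\|m_k+\theta_ke_k\|^2}.\tag{22}$$

We first observe that, along any subsequence,

$$\psi(x_k)=o(\|x_k\|)\quad\Longrightarrow\quad\limsup v(x_k)\le1.\tag{23}$$

Indeed, Lemma 3 gives $g(x_k)\asymp\|x_k\|^2$, and then $g(P_Cx_k)=g(x_k)(1+o(1))$. If $v(x_k)>1+2\eta$ infinitely often, the sequence meets $G(\eta,R)$ for every $R$. This contradicts Theorem 3.

**Step 1: $v(x_k)\to1$ along some subsequence.** Since convergence is not linear, $\|x_{k+2}\|/\|x_k\|\to1$ along a subsequence. Put $r=\|x_k\|$. By (7) and (8), $x_i-y_i$ and $y_i-x_{i+1}$ are $o(r)$ for $i=k,k+1$. We pass to further subsequences as needed.

If $\theta_i=0$, then (22) gives $\varphi(x_{i+1})=O(\|x_{i+1}-y_i\|^2)=o(r^2)$. Hence $\psi(x_{i+1})=O(r^2)$, $g(x_{i+1})\asymp r^2$ and $v(x_{i+1})\to1$.

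If $\theta_i>0$, then $y_i\in\partial C$. By Lemma 3, $m_i+\theta_ie_i=\tau_i-b_ie_i$ with $\tau_i\perp e_i$, $\tau_i=O(r)$ and $b_i\le1+O(r)$. The correction has length
$$\frac{\epsilon_i}{\sqrt{b_i^2+\|\tau_i\|^2}}=o(r),$$
and $\epsilon_i\asymp r^2$. Therefore $r=o(|b_i|)$. Now (22) gives
$$\psi(x_{i+1})=\frac{\epsilon_i}{b_i}(1+o(1))=o(r),\qquad v(x_{i+1})=\frac{1+o(1)}{b_i}.$$
If $b_i>0$, then $v(x_{i+1})\to1$ by (23).

The only remaining case is that $\theta_i>0$ and $b_i<0$ for both $i=k$ and $i=k+1$. Then $x_{k+1}\in C$, so $w=x_{k+1}-y_{k+1}$ satisfies $\langle e_{k+1},w\rangle\le0$. On the other hand, $d_{k+1}/\|d_{k+1}\|=e_{k+1}+o(1)$, and (2) gives
$$\langle d_{k+1},w\rangle\ge(1-\mu)\|w\|^2\ge\frac{1-\mu}{1+\mu}\|d_{k+1}\|\,\|w\|>0.$$
This is a contradiction for large $k$.

**Step 2: the sequence approaches the cycle.** The set of indices with $v(x_k)\in[\frac12,2]$ is infinite by Step 1. Along it, two applications of Lemma 4 give $1-o(1)\le v(x_{k+2})=O(1)$. By (23), $v(x_{k+2})\to1$. So the set contains $k+2$ with each large member $k$, and $v(x_k)\to1$ along all $k$ of one parity.

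From now on $k$ has this parity. Write $y=y_k$ and $s=N_k$. We have $v(x_{k\pm1})\to-\beta$, and the computations in the proof of Lemma 4 give $v(p_k)\to1$ and $v(p_{k\pm1})\to0$. In particular $y\in\partial C$. In the notation (9), the same computations give

$$\frac s\epsilon\to1,\qquad\frac{\epsilon_{k-1}}\epsilon\to1,\qquad\theta_{k-1}\to0,\qquad\frac{x_k-y_{k-1}}\epsilon\to e_0,\qquad\frac{x_{k+1}-y}\epsilon\to-\beta e_0.\tag{24}$$

We will prove that, for large $k$,

$$N_{k+1}>0\qquad\text{and}\qquad N_{k+1}\ge(\Gamma+o(1))N_{k-1}.\tag{25}$$

Since $\Gamma>1$ and $N_{k+1}\to0$, this is the desired contradiction.

**Step 3: two relations.** Write $x'=x_{k+1}$, $p'=p_{k+1}$, $m'=\nabla\varphi(x')$ and $d=d_k=se+\alpha\epsilon m$. Let $W=\alpha\epsilon\langle e,d\rangle/\|d\|^2$, so that $W\to\beta$. By (5), $\langle e,x'-y\rangle=-\epsilon W$. Convexity of $\varphi$ gives
$$\alpha\varphi(x')\ge\alpha\epsilon\Big(1-\frac{\langle\alpha\epsilon m,d\rangle}{\|d\|^2}\Big)=sW>0.$$
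Since $p'=x'-\alpha\varphi(x')m'$, convexity of $\psi$ now gives

$$\psi(p')\ge\langle e,p'-y\rangle\ge W(cs-\epsilon)+\alpha\varphi(x')\langle e,m-m'\rangle.\tag{26}$$

For the preceding iteration, (22) and $\theta_{k-1}\to0$ give

$$\epsilon_{k-1}+\langle m_{k-1},x_k-y_{k-1}\rangle=\epsilon_{k-1}\theta_{k-1}\frac{\langle e_{k-1},m_{k-1}+\theta_{k-1}e_{k-1}\rangle}{\|m_{k-1}+\theta_{k-1}e_{k-1}\|^2}=-(1+o(1))\frac{N_{k-1}}\alpha.\tag{27}$$

**Step 4: proof of (25) under (E2).** Here $\kappa=\langle\nabla^2\varphi(0)e_0,e_0\rangle>0$. Expand $\varphi$ at $y_{k-1}$ and at $y$, using (24), (27) and $p_k=y+se$:
$$\varphi(x_k)=-(1+o(1))\frac{N_{k-1}}\alpha+\frac\kappa2\epsilon^2+o(\epsilon^2),\qquad\varphi(p_k)=\epsilon-cs+\frac\kappa2\epsilon^2+o(\epsilon^2).$$
Also $\varphi(p_k)=\varphi(x_k)-\alpha\varphi_+(x_k)(1+o(1))\le\varphi(x_k)$. Hence
$$cs-\epsilon\ge(1+o(1))\frac{N_{k-1}}\alpha-o(\epsilon^2).$$
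By (24), $\langle e,m-m'\rangle=\kappa\beta\epsilon(1+o(1))$. Since $\beta/\alpha=\Gamma$, (26) yields
$$\psi(p')\ge(\Gamma+o(1))N_{k-1}+(\kappa\beta^2+o(1))\epsilon^2.$$
This proves (25).

**Step 5: proof of (25) under (E1).** Now $AA^*=I$, so $A^*$ is an isometry and $m_{k-1},m,m'$ are unit vectors. The point $\bar x=y_{k-1}-\epsilon_{k-1}m_{k-1}$ satisfies $A\bar x=P_QAy_{k-1}$. Hence $\varphi(\bar x)=0$ and $\nabla\varphi(\bar x)=m_{k-1}$. By (22), $x_k-\bar x=O(N_{k-1})$. Expanding at $\bar x$ and using (27), we get
$$\varphi(x_k)=-(1+o(1))N_{k-1}/\alpha\le0.$$
Thus $x_k=p_k=y+se$, and convexity gives

$$cs-\epsilon\ge-\varphi(x_k)=(1+o(1))N_{k-1}/\alpha\ge0.\tag{28}$$

Let $n=\nabla\operatorname{sd}_Q(Ay)$ and $n'=\nabla\operatorname{sd}_Q(Ax')$. These are outer unit normals of $Q$ at $Ay-\epsilon n$ and $Ax'-\varphi(x')n'$. By monotonicity of the normal cone,
$$\langle m'-m,x'-y\rangle\ge\langle n'-n,\varphi(x')n'-\epsilon n\rangle=\frac{\varphi(x')+\epsilon}2\|n'-n\|^2\ge\frac\epsilon2\|m'-m\|^2.$$
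Substitute $x'-y=-\alpha\epsilon^2(se+\alpha\epsilon m)/\|d\|^2$ and $\langle m'-m,m\rangle=-\frac12\|m'-m\|^2$. This gives
$$2\alpha\epsilon s\,\langle e,m-m'\rangle\ge\big(\|d\|^2-\alpha^2\epsilon^2\big)\|m'-m\|^2.$$
Since $\|d\|/\epsilon\to1-\alpha>\alpha$, the last term of (26) is nonnegative, and it vanishes only if $m'=m$. Together with (28), this proves $\psi(p')\ge(\Gamma+o(1))N_{k-1}\ge0$.

It remains to exclude $\psi(p')=0$. In that case (26) forces $m'=m$ and $\langle e,p'-y\rangle=0$. Then $\psi$ agrees at $p'$ with its affine minorant $\langle e,\cdot-y\rangle$, so $\nabla\psi(p')=e$. Moreover, $Ap'$ lies between $Ax'$ and $P_QAx'$, so $\nabla\varphi(p')=m'=m$. Hence $\nabla g(p')=\nabla g(y)$.

However, $p'-y=-\alpha\epsilon^2d/\|d\|^2-\alpha\varphi(x')m$ is orthogonal to $e$, and so is a negative multiple of $\tau\ne0$. Since $e\to e_0$, $B$ is coercive and $\nabla^2g$ is continuous, we have
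$$\langle\nabla g(p')-\nabla g(y),p'-y\rangle>0$$
for large $k$. This contradiction proves (25) and the theorem. □

Theorems 1 and 4 together give the threshold.

**Corollary 1.** *Assume (T). Suppose that (E1) holds, or that (E2) holds and $\sigma\lambda\ne\mu$. Then Algorithm 2 converges linearly from every starting point if and only if $\sigma\lambda\le\mu$. Otherwise its error has exact order $k^{-1/2}$ on a nonempty open set of starting points.*

## 5. Application to signal recovery

Let $\dim H_1\ge2$. Let $\bar y\in H_2$ be an observation with noise level $t_2$, where
$$\operatorname{dist}(\bar y,\operatorname{ran}A)<t_2<\|\bar y\|.$$
Let $z$ be the signal of least norm with $\|Az-\bar y\|\le t_2$. Consider the SFP with
$$C=\{x:\|x\|\le t_1\},\qquad Q=\{w:\|w-\bar y\|\le t_2\},\qquad t_1=\|z\|.$$
Thus $t_1$ is the smallest radius for which the problem is consistent.

**Corollary 2.** *This problem satisfies (T), with $\nu=(Az-\bar y)/t_2$. If $\sigma\|A^*\nu\|^2>\mu$, the error of Algorithm 2 has exact order $k^{-1/2}$ on a nonempty open set of starting points. If $\sigma\|A^*\nu\|^2<\mu$, the algorithm converges linearly from every starting point, provided that $AA^*$ is a multiple of the identity or $\bar y$ is not an eigenvector of $AA^*$.*

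*Proof.* The least-norm problem satisfies Slater's condition, and $z\ne0$. Hence $Az\in\partial Q$ and $z=-aA^*\nu$ for some $a>0$. In particular $\lambda>0$, and both signed distances are smooth near the contact. For $y\in C$,
$$\operatorname{dist}(Ay,Q)\ge\langle\nu,A(y-z)\rangle=\frac{\langle z,z-y\rangle}a\ge\frac{\|y-z\|^2}{2a}.$$
This proves (T).

If $AA^*$ is a multiple of the identity, then (E1) holds. In general, $\nabla^2\operatorname{sd}_Q(Az)$ is $1/t_2$ times the projection onto $\nu^\perp$. So (E2) fails only if $\nu$ is an eigenvector of $AA^*$, and then $\bar y=-(aAA^*+t_2I)\nu$ is one as well. Now apply Theorems 1 and 4. □

The operator in Corollary 2 may be compact, and any $\sigma<\mu/\|A\|^2$ lies below the threshold. The radius $t_1$ must be exact. The experiments in [10] use polyhedral constraints, which do not satisfy (T).

## 6. Conclusions

At a smooth quadratic tangency, the weak convergence theorem of [10] improves to norm convergence with error $O(k^{-1/2})$. When $\sigma\|A^*\nu\|^2>\mu$, this order cannot be improved on any such problem. When $\sigma\|A^*\nu\|^2<\mu$, the same algorithm converges linearly on a truncated cone, and everywhere under (E1) or (E2). No choice of $\sigma$ gives the method of [8] with $\gamma\in(1,2)$ linear convergence from every point.

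The bound $(1+\sigma\lambda)^{-1/2}$ on the linear factor is proved only for sequences that enter the sets of Theorem 3. We have not treated arbitrary starting points when both (E1) and (E2) fail, the equality $\sigma\lambda=\mu$ without (E1), or the half-space relaxation [10, Algorithm 6].
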